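\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HS}{\mathrm{HS}}

\title{Target controllability of large Gaussian Hopfield networks\\ driven from rest by a single neuron}
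\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Hopfield-type network of $d$ neurons with $\tanh$ activation and independent centered Gaussian weights of variance $g^2/d$. The network is noiseless, starts at rest, and is controlled through the firing rate of one additional neuron. All results hold with probability tending to one as $d\to\infty$. We show that the reachable set changes scale at the gain $g=1$. If $g<1$, it is bounded uniformly in $d$ and in time. If $g>1$, there are $\alpha,r>0$ such that every group of at most $\alpha d$ neurons can be steered exactly to every pattern of Euclidean norm at most $r\sqrt d$. This takes time $O(\log^2d)$, and the input acts during the first unit of time only. For groups of size proportional to $d$, this time is optimal up to a constant, whereas the linearized network needs a time at least proportional to $d$. For every $g>0$, the largest ball in the full reachable set has radius $\exp(-\Theta(\log^2d))$. With a second, unbounded input common to all neurons, the steering result extends to every initial state. The proofs combine a Gramian synthesis around an oscillating reference control with a cubic expansion of the free trajectories that leave the rest state.
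\end{abstract}

\noindent\textbf{Key words.} Hopfield networks; target controllability; controllability Gramians; reachable sets; random matrices; fixed-point methods.

\smallskip
\noindent\textbf{MSC codes.} 93B05, 93B03, 93C10, 60B20, 92B20.

\section{Introduction}\label{s:intro}

This paper concerns the states that can be reached by the control-affine system
\begin{equation}\label{eq:sys}
\dot x(t)=-x(t)+W\sigma(x(t))+b\,u(t),\qquad x(0)=0,\qquad |u(t)|\le1,
\end{equation}
when the dimension $d$ is large. Here $x(t)\in\R^d$ collects the states of $d$ neurons and $\sigma$ applies $\tanh$ to each coordinate. The weights $W\in\R^{d\times d}$ and $b\in\R^d$ have independent centered Gaussian entries of variance $g^2/d$. Thus $b$ is distributed as one more column of $W$, and the scalar $u$ is the firing rate of one more neuron. System~\eqref{eq:sys} is the network of Hopfield~\cite{Hopfield} with the random connectivity of Sompolinsky, Crisanti and Sommers~\cite{SCS}, whose mean-field theory predicts a transition to chaos at $g=1$. See~\cite{Touboul} for a recent rigorous study of its equilibria.

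Whether a large neural system can be controlled from a single site has been debated on the basis of linear models~\cite{Gu,Tu}. The Kalman condition usually holds. However, for broad classes of networks with few inputs, the smallest eigenvalue of the Gramian is exponentially small in $d$~\cite{PZB,Olshevsky}; see also~\cite{SunMotter}. One response is to steer only a chosen group of nodes, which is called target control~\cite{Gao}. Time-varying couplings can lower the cost~\cite{Li}, Gramian bounds exist for bilinear networks~\cite{ZhaoCortes}, and simulations indicate that linear indices predict nonlinear behavior poorly~\cite{JiangLai}.

Our starting point is the work of Tamekue and Ching~\cite{TC}, continued in~\cite{TYC,YTCC}. They steer control-affine systems by fixed points built from trajectory-dependent Gramians. For underactuated systems, they certify a ball of targets whose radius is governed by the Gramian of a reference control. They propose to optimize this reference, refine their estimates for Hopfield networks, and ask for a sharper description of the reachable set. We answer this question for~\eqref{eq:sys} at large $d$. The best possible ball turns out to be very small for every gain, and yet for $g>1$ the reachable set has large projections. To our knowledge, no earlier result shows that one bounded input can impose values of order one on a positive fraction of the neurons of such a network.

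We prove five statements, each with probability tending to one and with constants that depend only on $g$.
\textit{(i) Extensive target controllability for $g>1$:} every set of at most $\alpha d$ neurons can be steered exactly to every pattern of norm at most $r\sqrt d$, at any time $T\ge C\log^2d$ (Theorem~\ref{thm:main}).
\textit{(ii) Sharpness in the gain:} for $g<1$, every reachable state has norm at most $C$.
\textit{(iii) Sharpness in time:} for $T\le c\log^2d$, no set of $2d^{9/10}$ or more neurons can be steered to all $\pm1$ patterns.
\textit{(iv) The optimal radius:} for every $g>0$, a Gramian synthesis around a suitable reference reaches a ball of radius $e^{-C\log^2d}$ in unit time, and no ball of radius $e^{-c\log^2d}$ is reachable in any time (Theorem~\ref{thm:ref} and Corollary~\ref{cor:thin}).
\textit{(v) Arbitrary initial states:} statement (i) holds from any $x^0$, after an additional time $\log(1+|x^0|)$, if an unbounded input common to all neurons is also available (Theorem~\ref{thm:any}).

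Several ingredients have known origins. Using an instability to amplify a small input is the idea of targeting~\cite{SOGY}. The reference control follows Coron's return method~\cite{Coron}, and it is closed up by a sign symmetry, as in Brunovsk\'y's treatment of odd systems~\cite{Brunovsky}. Its analysis uses Gaussian conditioning~\cite{Bolthausen} and a determinant potential familiar from linear bandits~\cite{DHK}. The free trajectories lie on an invariant manifold of the nonresonant type studied in~\cite{Llave}, and their nonlinearity is controlled by a restricted isometry estimate~\cite{CT}. The obstruction in (iii) rests on the trade-off between the number of time windows and the order of iterated integrals, which was analyzed for linear controlled equations in~\cite{FPL}. The main difficulty is to make these tools work uniformly in $d$, at distance $\sqrt d$ from the equilibrium, and for all target groups at once.

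Section~\ref{s:pre} gathers the random matrix estimates. Section~\ref{s:one} treats~\eqref{eq:sys} and ends with the main theorem. Section~\ref{s:any} deals with other initial states, and Section~\ref{s:concl} lists limitations and open questions. The longer proofs are in Appendix~\ref{app}.

\begin{notation}
We write $|\cdot|$ for the Euclidean norm and for cardinality, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. Products and powers of vectors are taken coordinatewise. For $S\subset\{1,\dots,d\}$, $P_S$ is the projection onto the coordinate subspace $\R^S$. We set
\[
N(x):=-x+W\sigma(x)=Ax-W\rho(x),\quad A:=W-\Id,\quad\rho(x):=x-\sigma(x),\quad\omega:=g-1,\quad\Lambda:=1+3g.
\]
A control is \emph{admissible} if it is measurable and $|u|\le1$. The set of states of~\eqref{eq:sys} reachable at time $T$ is $\cR(T)$. It increases with $T$ because $N(0)=0$, and $\cR(\infty):=\bigcup_T\cR(T)$. A statement holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $d\to\infty$. The constants $c,C>0$ may change from line to line and depend only on $g$, unless we say otherwise. We always take $d$ large.
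\end{notation}

\begin{assumption}\label{ass}
In all statements, $g>0$ is fixed and the entries of $W$ and $b$ are independent with law $\mathcal N(0,g^2/d)$.
\end{assumption}

\begin{remark}
The firing rate of a $\tanh$ neuron lies in $[-1,1]$, whatever current or feedback it receives. Our negative results therefore cover every way of stimulating the input neuron. The positive results assume that its rate can be prescribed.
\end{remark}

\section{Prerequisites and spectral estimates}\label{s:pre}

Besides textbook Gaussian estimates, we use the following results.
\begin{enumerate}
\item[(F1)] For each fixed $k\ge1$, w.h.p.\ $\|W^k\|\le(k+2)g^k$~\cite{BaiYin}.
\item[(F2)] The empirical spectral measure of $W$ converges in probability to the uniform law on the disc $\{|z|\le g\}$~\cite{TaoVu}.
\item[(F3)] A function of a Haar matrix in $SO(d)$ that is $L$-Lipschitz for $\|\cdot\|_\HS$ deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2/L^2}$~\cite{Meckes}.
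\item[(F4)] The smallest singular value of a $k\times m$ standard Gaussian matrix, $k\ge m$, is at most $t$ with probability at most $Ct\sqrt m$~\cite{SST}.
\item[(F5)] If $\gamma$ is a centered Gaussian measure and $\cK,\cL$ are closed symmetric convex sets, then $\gamma(\cL+z)\le\gamma(\cL)$ for all $z$~\cite{Anderson}, and $\gamma(\cK\cap\cL)\ge\gamma(\cK)\gamma(\cL)$~\cite{Royen}.
\end{enumerate}
In particular, w.h.p.
\begin{equation}\label{eq:basic}
\|W\|\le3g,\qquad g/2\le|b|\le2g.
\end{equation}
On this event, $N$ is $\Lambda$-Lipschitz and $DN$ is $C$-Lipschitz on $\R^d$.

The first two lemmas are proved in Section~\ref{a:sparse}.

\begin{lemma}\label{lem:rot}
Let $X$ be a random $d\times d$ matrix whose law is invariant under orthogonal conjugation. Assume that $\|X\|\le L$ w.h.p.\ and that $\tr X/d\to\beta$ in probability. For every $\theta>0$ there is $\eta=\eta(\theta,L)>0$ such that, w.h.p., $\|P_I(X-\beta\Id)P_J\|\le\theta$ whenever $|I|,|J|\le\eta d$.
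\end{lemma}

The map $\rho$ is not small on saturated neurons, so it is not a Euclidean contraction on any ball of radius proportional to $\sqrt d$. But if the proportion is small, then few neurons are saturated, and they interact weakly. The next lemma expresses this through an adapted norm.

\begin{lemma}\label{lem:sharp}
Let $\nu>\omega$. There is $C_\nu=C_\nu(g)$ such that, w.h.p., $\|e^{tA}\|\le C_\nu e^{\nu t}$ for all $t\ge0$. Moreover, for every $\kappa\in(0,1)$ there is $\eta\in(0,1)$ such that, w.h.p., the norm
\[
|x|_\sharp:=\max_{|I|\le\eta d}|P_Ix|+\kappa|x|
\]
satisfies
\begin{equation}\label{eq:sharp}
\big|e^{tA}W(\rho(x)-\rho(x'))\big|_\sharp\le C_\nu\,\kappa\,e^{\nu t}\,|x-x'|_\sharp
\qquad\text{for } t\ge0\text{ and }|x|,|x'|\le\kappa\sqrt{\eta d/2}.
\end{equation}
The constant $C_\nu$ does not depend on $\kappa$.
\end{lemma}

We also need an invariant subspace of dimension proportional to $d$ on which $A$ is nearly scalar. It is constructed in Section~\ref{a:edge}.

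\begin{lemma}\label{lem:edge}
For every $\varepsilon>0$ there are $\beta\in(0,1/8)$ and a $W$-invariant subspace $E=E(W)$ with the following properties. Let $n:=\dim E$, let $\Pi$ be the orthogonal projection onto $E$, and let $\Pi^\perp:=\Id-\Pi$.
\begin{enumerate}
\item $n/d\to\beta$ in probability, and the law of $\Pi$ is invariant under orthogonal conjugation.
\item W.h.p., $\|(A-\omega\Id)|_E\|\le\varepsilon$.
\item Let $\cF$ be the $\sigma$-field generated by $\Pi$, $W_{11}:=\Pi W\Pi$ and $W_{22}:=\Pi^\perp W\Pi^\perp$. Given $\cF$, the block $W_{12}:=\Pi W\Pi^\perp$ has independent $\mathcal N(0,g^2/d)$ entries in orthonormal bases of $E^\perp$ and $E$.
\end{enumerate}
\end{lemma}

\section{Hopfield dynamics driven by a single neuron}\label{s:one}

The steering strategy has two stages. During the first unit of time, the input places the state at a prescribed point very close to the origin. It is then switched off, and the free dynamics carries this point to the target.

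\subsection{Gramian synthesis around an oscillating reference control}

For a control $u$ with trajectory $x_u$ from the origin, let $R_u(t,s)$ be the transition matrix of $\dot y=DN(x_u(t))y$, and set
\[
M(u):=\int_0^1R_u(1,t)\,b\,b^\top R_u(1,t)^\top dt.
\]
This is the zero-control Gramian of~\cite[Section~3.2.2]{TC} for the drift $N+b\,u(t)$. The matrix $M(0)$ only involves the vectors $A^kb$, and $d$ of them are needed to span $\R^d$. A nonzero reference brings in a second matrix, through $\sigma'''(0)\neq0$. Let
\[
\Delta:=\diag(d\,b^2/g^2),
\]
and call \emph{word of length $k$} any vector $A_1\cdots A_kb$ with $A_j\in\{A,W\Delta\}$. Words of logarithmic length already span the state space; see Section~\ref{a:words}.

\begin{lemma}\label{lem:words}
W.h.p., for every unit vector $\lambda$ there is a word $w$ of length at most $C\log d$ such that $|\langle\lambda,w\rangle|\ge e^{-C\log^2d}$.
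\end{lemma}

Section~\ref{a:window} converts a word into a control on a short window.

\begin{lemma}\label{lem:window}
There is $C_0\ge1$ such that, w.h.p., for every $\tau\in(0,1/d]$ and every unit vector $\lambda$, some piecewise constant $u:[0,\tau]\to\{0,1/2\}$ satisfies
\[
\int_0^\tau\langle\lambda,R_u(0,t)b\rangle^2dt\ge\tau^{C_0\log d}.
\]
\end{lemma}

Concatenating such windows gives the reference control. The details are in Section~\ref{a:ref}.

\begin{theorem}\label{thm:ref}
Let $g>0$. W.h.p., there is a piecewise constant $u^\flat:[0,1]\to[-1/2,1/2]$ with
\[
\lambda_{\min}(M(u^\flat))\ge e^{-C\log^2d}
\]
and with the following property. Whenever $|x^0|,|x^1|\le e^{-C\log^2d}$, an admissible control of the form
\begin{equation}\label{eq:control}
u_\zeta(t)=u^\flat(t)+b^\top R_{u^\flat}(1,t)^\top M(u^\flat)^{-1}\zeta
\end{equation}
steers $x^0$ to $x^1$ on $[0,1]$. If $\mathcal E(\zeta)$ denotes the endpoint of $u_\zeta$ from $x^0$, a suitable $\zeta$ is the limit of the iteration $\zeta\mapsto\zeta+x^1-\mathcal E(\zeta)$ started at $0$.
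\end{theorem}

\subsection{Free trajectories leaving the rest state}\label{ss:free}

In this subsection $g>1$, so $\omega>0$. We fix
\[
a:=2\omega/3,\qquad\nu:=3\omega/2,\qquad\text{so that}\quad\nu<3a=2\omega.
\]
Let $E$ be given by Lemma~\ref{lem:edge} for some $\varepsilon\le\omega/12$. For $v\in E$, set $\xi_v(t):=e^{tA}v$ and
\[
\|v\|_*:=\sup_{t\le0}\,e^{-at}\Big(\frac1d\sum_{i=1}^d\xi_{v,i}(t)^{10}\Big)^{1/10}.
\]
This norm is of order one when the activity is of order one and is spread over the network. Define
\[
\cD f(t):=\int_{-\infty}^te^{(t-s)A}Wf(s)\,ds,\qquad
F(v_1,v_2,v_3):=\cD[\xi_{v_1}\xi_{v_2}\xi_{v_3}](0).
\]
By Lemma~\ref{lem:sharp}, w.h.p.\ a bound $|f(s)|\le Le^{2\omega s}$ on $(-\infty,0]$ implies $|\cD f(t)|\le CLe^{2\omega t}$. H\"older's inequality then shows that the symmetric trilinear map $F$ satisfies
\begin{equation}\label{eq:F}
|F(v_1,v_2,v_3)|\le C\sqrt d\,\|v_1\|_*\|v_2\|_*\|v_3\|_*.
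\end{equation}

For small $\|v\|_*$, we will construct a free trajectory with $x(0)\approx v-\frac13F(v,v,v)$. The linear term is spread out, so it is negligible on a small group of neurons. The cubic term, in contrast, can be focused on any small group. This is the content of the next lemma, proved in Section~\ref{a:cubic}.

\begin{lemma}\label{lem:cubic}
Let $g>1$. There are $\varepsilon,c_*,K>0$, depending only on $g$, such that w.h.p.\ some $v_0\in E$ satisfies
\begin{equation}\label{eq:v0}
\|v_0\|_*\le K,\qquad\sum_{i=1}^dF_i(v_0,v_0,v_0)^4\le K^4d,
\end{equation}
and, for every unit vector $\psi$ with at most $c_*d$ nonzero entries,
\begin{equation}\label{eq:focus}
\max_{v\in E,\ \|v\|_*\le K}\langle\psi,F(v_0,v_0,v)\rangle\ge c_*\sqrt d.
\end{equation}
\end{lemma}

A fixed-point argument, carried out in Section~\ref{a:free}, turns~\eqref{eq:focus} into exact interpolation.

\begin{proposition}\label{pro:free}
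Let $g>1$. There are $\alpha,r>0$ such that, w.h.p., for every $S$ with $|S|\le\alpha d$ and every $y\in\R^S$ with $|y|\le r\sqrt d$, the equation $\dot x=N(x)$ has a solution on $(-\infty,0]$ with
\[
P_Sx(0)=y,\qquad|x(t)|\le\sqrt d\,e^{at}.
\]
\end{proposition}

\subsection{Limits on what one input can encode}

Let $g>0$ again be arbitrary. For an admissible $u$ on $[0,T]$, let $\Phi_u$ be the map from the initial state to the state at time $T$. Under~\eqref{eq:basic}, the ball $\cB:=\{|x|\le5g\sqrt d\}$ is forward invariant, since $\frac{d}{dt}|x|\le-|x|+3g\sqrt d+2g$. The following deterministic estimate is proved in Section~\ref{a:cover}.

\begin{lemma}\label{lem:cover}
There is $c_0>0$ with the following property. If~\eqref{eq:basic} holds and $0<T\le c_0\log^2d$, the admissible controls on $[0,T]$ split into at most $\exp(d^{9/10})$ classes such that
\[
|\Phi_u(x)-\Phi_{u'}(x)|\le e^{-\Lambda T}\qquad\text{for all }x\in\cB\text{ and all }u,u'\text{ in the same class}.
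\]
\end{lemma}

Since the flow contracts volume, this limits the reachable set over all horizons.

\begin{corollary}\label{cor:thin}
Let $g>0$. W.h.p., $\cR(1)$ contains the centered ball of radius $e^{-C\log^2d}$, and $\cR(\infty)$ contains no ball of radius $e^{-c\log^2d}$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:ref} with $x^0=0$. For the second, let $T=c_0\log^2d$. Since $\cR(\cdot)$ is increasing and contained in $\cB$, we have $\cR(\infty)\subset\bigcup_u\Phi_u(\cB)$. The map $\Phi_{u'}^{-1}$ is $e^{\Lambda T}$-Lipschitz, so $\Phi_u(\cB)\subset\Phi_{u'}(2\cB)$ for $u,u'$ in the same class. W.h.p.\ $\sum_i|W_{ii}|\le d/2$, and then $\operatorname{div}N\le-d/2$ everywhere. Hence $\cR(\infty)$ lies in a set of volume at most $\exp(d^{9/10}-dT/2)\operatorname{vol}(2\cB)$. A ball inside it has radius at most $10g\sqrt d\,e^{1-T/2}$.
\end{proof}

\subsection{Controllability results}

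We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are $\alpha,r,c,C>0$, depending only on $g$, such that the following statements about~\eqref{eq:sys} hold w.h.p.
\begin{enumerate}
\item Let $g>1$. For every $T\ge C\log^2d$, every $S\subset\{1,\dots,d\}$ with $|S|\le\alpha d$, and every $y\in\R^S$ with $|y|\le r\sqrt d$, there is an admissible control that vanishes on $(1,T]$ and satisfies
\[
P_Sx(T)=y.
\]
\item Let $g<1$. Then $|x|\le C$ for every $x\in\cR(\infty)$.
\item Let $g>0$ and $T\le c\log^2d$. There is no $S$ with $|S|\ge2d^{9/10}$ and $\{-1,1\}^S\subset P_S\cR(T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\bar x$ be the solution given by Proposition~\ref{pro:free}. Then $|\bar x(1-T)|\le\sqrt d\,e^{-a(T-1)}$. For $C$ large, this point lies in the ball of Theorem~\ref{thm:ref}. Steer the origin to it on $[0,1]$, and then set $u=0$. This gives $x(T)=\bar x(0)$.

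2. Apply Lemma~\ref{lem:sharp} with $\nu=\omega/2<0$ and with $\kappa$ such that $C_\nu\kappa\le|\nu|/2$. Duhamel's formula reads
\[
x(t)=\int_0^te^{(t-s)A}b\,u(s)\,ds-\int_0^te^{(t-s)A}W\rho(x(s))\,ds.
\]
As long as $|x|\le\kappa\sqrt{\eta d/2}$ on $[0,t]$, estimate~\eqref{eq:sharp} with $x'=0$ gives $\sup_{[0,t]}|x|_\sharp\le C+\frac12\sup_{[0,t]}|x|_\sharp$. Hence $|x|\le2C/\kappa$ on $[0,t]$. For large $d$ this is smaller than $\kappa\sqrt{\eta d/2}$, so the bound persists for all times by continuity.

3. By Lemma~\ref{lem:cover}, $P_S\cR(T)$ is a union of at most $\exp(d^{9/10})<2^{|S|}$ sets of diameter at most $1$. Each of them contains at most one point of $\{-1,1\}^S$.
\end{proof}

\begin{remark}[Amplitudes]
Let $g>1$ and $L>0$. Part 1 reaches every pattern in $[-L,L]^S$ on every set $S$ of at most $\min(\alpha,r^2/L^2)\,d$ neurons, with energy $\int u^2\le1$. The targets may thus lie deep in the saturated range. For $g<1$, at most $C^2/L^2$ neurons can have amplitude $L$ or more at the same time.
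\end{remark}

\begin{remark}[Comparison with the linearization]\label{rmk:lin}
Assume~\eqref{eq:basic} and consider $\dot x=Ax+bu$ with $x(0)=0$ and $|u|\le1$. Given $S$ with $m:=|S|$, choose a unit vector $\lambda\in\R^S$ orthogonal to $b,Ab,\dots,A^{m-2}b$. Then
\[
|\langle\lambda,e^{tA}b\rangle|\le2g\sum_{k\ge m-1}\frac{(\Lambda t)^k}{k!},
\]
so $|\langle\lambda,x(T)\rangle|\le C2^{-m}$ for $T\le m/(2e\Lambda)$. On the other hand, some $y\in\{-1,1\}^S$ has $\langle\lambda,y\rangle\ge1$. For $m$ proportional to $d$, the linearized network therefore needs time at least $cd$. Taking $m=d$ also gives $\lambda_{\min}(M(0))\le(C/d)^{2d-2}$, far below the bound for $M(u^\flat)$.
\end{remark}

\section{Arbitrary initial states with an additional uniform input}\label{s:any}

For $g>1$ the rest state is unstable, so it is natural to ask how the network gets there. An input common to all neurons is enough. Let $\mathbf 1:=(1,\dots,1)^\top$ and consider
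\begin{equation}\label{eq:sys2}
\dot x=N(x)+b\,u+\mathbf 1\,\tilde u,\qquad x(0)=x^0,\qquad|u|\le1,\quad\tilde u\in L^\infty(0,T).
\end{equation}
No bound is imposed on $\|\tilde u\|_\infty$.

\begin{theorem}\label{thm:any}
Let $g>1$, and let $\alpha,r$ be as in Theorem~\ref{thm:main}. W.h.p., for every $x^0\in\R^d$, every $T\ge C\log^2d+\log(1+|x^0|)$, every $S$ with $|S|\le\alpha d$ and every $y\in\R^S$ with $|y|\le r\sqrt d$, some pair $(u,\tilde u)$ gives $P_Sx(T)=y$ in~\eqref{eq:sys2}.
\end{theorem}

\begin{proof}
We first suppress the coupling with a dither signal. For $k\in\mathbb N$, let $s_k(t):=k\sin(2\pi kt)$, $u=0$ and $\tilde u=\dot s_k+s_k$. Then $z_k:=x-s_k\mathbf 1$ solves $\dot z_k=-z_k+W\sigma(z_k+s_k\mathbf 1)$, so it is bounded uniformly in $k$. On bounded intervals, as $k\to\infty$, we have $\sigma(z_k+s_k\mathbf 1)-\operatorname{sign}(s_k)\mathbf 1\to0$ in $L^1$ and $\operatorname{sign}(s_k)\to0$ weakly. Hence $x(T_1)=z_k(T_1)\to e^{-T_1}x^0$ at every integer time $T_1$.

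Take $T_1=\lceil C\log^2d+\log(1+|x^0|)\rceil$, with the constant of Theorem~\ref{thm:ref}, and take $k$ large. Then $x(T_1)$ lies in the ball of that theorem. Set $\tilde u=0$ from then on, and continue as in part 1 of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{s:concl}

For the Gaussian network~\eqref{eq:sys}, the gain $g=1$ separates two regimes of control from rest. Below it, one neuron can displace only boundedly many others by a fixed amount at a time. Above it, one neuron can prescribe the states of any sufficiently small fraction of the network, and the time needed for a fixed positive fraction is of order $\log^2d$. Remark~\ref{rmk:lin} shows that this speed is due to the nonlinearity. Corollary~\ref{cor:thin} shows that no certificate based on a ball of full-state targets can detect the transition.

The results have clear limits. The constants $\alpha$ and $r$ are not explicit. The intermediate state is obtained from Brouwer's theorem, and we give no efficient way to compute it. The control is open loop and requires an accuracy $e^{-C\log^2d}$, so we claim no robustness to noise. We leave open the critical gain $g=1$, non-Gaussian or sparse weights, and control by a single neuron from a state of spontaneous activity.

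\appendix
\section{Deferred proofs}\label{app}

\subsection{Proof of Lemmas~\ref{lem:rot} and~\ref{lem:sharp}}\label{a:sparse}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
Replace $X$ by $O^\top XO$, with $O$ an independent Haar matrix in $SO(d)$. Condition on $X$, assuming $\|X\|\le L$ and $|\tr X/d-\beta|\le\theta/4$. For unit vectors $p,q$, the function $\langle Op,XOq\rangle$ is $2L$-Lipschitz in $O$ and has mean $\langle p,q\rangle\tr X/d$. By (F3), it is within $\theta/2$ of $\beta\langle p,q\rangle$, except with probability $2e^{-cd\theta^2/L^2}$.

Take $1/4$-nets of the unit spheres of all $\R^I$ with $|I|=\lfloor\eta d\rfloor$. They contain at most $\binom d{\lfloor\eta d\rfloor}9^{\eta d}$ points in total. For $\eta$ small, a union bound covers all pairs of these points. The norm of a bilinear form is at most twice its maximum over $1/4$-nets, which concludes the proof.
\end{proof}

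\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Constants may depend on $\nu$ here. Fix $\nu'\in(\omega,\nu)$ and $k_0\ge1$ with $(k_0+2)g^{k_0}\le(1+\nu')^{k_0}$. By (F1), w.h.p.\ $\|W^k\|\le C(1+\nu')^k$ for all $k$. Summing the exponential series gives $\|e^{tA}\|\le Ce^{\nu't}$.

We claim that, for $\eta$ small, w.h.p.
\[
\|P_IW^{k+1}P_J\|\le\kappa^2(1+\nu)^k\qquad\text{for all }k\ge0\text{ and }|I|,|J|\le\eta d.
\]
For all $k$ larger than a constant depending on $\kappa$, this follows from the bound on $\|W^{k+1}\|$. For each remaining $k$, apply Lemma~\ref{lem:rot} to $W^{k+1}$, whose normalized trace tends to $0$ by (F1) and (F2). Summing the series again gives $\|P_Ie^{tA}WP_J\|\le\kappa^2e^{\nu t}$.

Let $x,x'$ be as in~\eqref{eq:sharp}. The set $J:=\{i:\max(|x_i|,|x_i'|)>\kappa\}$ has at most $\eta d$ elements. Write $\rho(x)-\rho(x')=f_1+f_2$, with $f_1$ supported off $J$ and $f_2$ supported on $J$. Since $0\le\rho'(s)=\tanh^2s\le\min(1,s^2)$,
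\[
|f_1|\le\kappa^2|x-x'|\le\kappa|x-x'|_\sharp,\qquad|f_2|\le|P_J(x-x')|\le|x-x'|_\sharp.
\]
Finally, $|e^{tA}Wf_1|_\sharp\le Ce^{\nu t}|f_1|$ because $|\cdot|_\sharp\le2|\cdot|$, and $|e^{tA}Wf_2|_\sharp\le(\kappa^2+C\kappa)e^{\nu t}|f_2|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:edge}}\label{a:edge}

\begin{proof}
Let $\theta:=\min(1/3,\varepsilon/(6g))$, and let $E$ be the real spectral subspace of $W$ for the eigenvalues in the disc $\{|z-g|<\theta g\}$. Property 1 follows from (F2) and from the orthogonal invariance of $W$, with $0<\beta<\theta^2$.

Write the real Schur decomposition $W=QRQ^\top$. Here $Q$ is orthogonal and $R$ is block upper triangular. Each diagonal block of $R$ is either a real eigenvalue or a matrix
\[
\begin{pmatrix}s&p\\-q&s\end{pmatrix},\qquad p\ge q>0,
\]
with eigenvalues $s\pm it$, $t=\sqrt{pq}$. We order the blocks by a rule that depends only on the eigenvalues and lists those in the disc first. The first $n$ columns of $Q$ then span $E$.

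By Edelman's computation~\cite{Edelman}, the Jacobian of $(Q,R)\mapsto W$ is a constant times
\[
\prod_{2\times2\text{ blocks}}(p-q)\ \prod_{i>j}\big|\det(X\mapsto XR_{jj}-R_{ii}X)\big|.
\]
This holds for any order of the blocks, because $Q^\top dW\,Q=dR+[Q^\top dQ,R]$ is triangular when the blocks below the diagonal are listed by decreasing distance to it. The second product depends only on the eigenvalues. The density of $W$ is proportional to $\exp(-d\|R\|_\HS^2/(2g^2))$. Hence, given $Q$ and the diagonal blocks, the entries of $R$ above these blocks are independent with law $\mathcal N(0,g^2/d)$. This gives property 3.

Given the eigenvalues, the variable $\delta=p-q$ of a $2\times2$ block has a density on $(0,\infty)$ proportional to
\[
\delta\,(\delta^2+4t^2)^{-1/2}e^{-d\delta^2/(2g^2)}.
\]
The middle factor decreases in $\delta$, so $\PP(\delta>\theta g)\le e^{-d\theta^2/2}$. Thus, w.h.p., every such block with eigenvalues in the disc has $q\le t\le\theta g$ and $p\le2\theta g$. All diagonal blocks of the leading $n\times n$ corner of $R$ are then within $3\theta g$ of $g\Id$.

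The rest of this corner is a Gaussian matrix with some entries set to zero. By Jensen's inequality, its expected norm is at most $2g\sqrt{n/d}$. By Gaussian concentration, its norm is at most $3\theta g$ w.h.p. Therefore $\|(A-\omega\Id)|_E\|=\|(W-g\Id)|_E\|\le6\theta g\le\varepsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:words}}\label{a:words}

\begin{proof}
The diagonal entries $\Delta_i$ are independent $\chi^2_1$ variables. W.h.p., at least $d/4$ of them are at most $1/4$, at least $d/4$ of them are at least $1$, and $\|\Delta\|\le\sqrt d$. Fix such a vector $b$, with $g/2\le|b|\le2g$.

\emph{Step 1: revealing $W$.} We build matrices $Q_1,Q_2,\dots$ whose columns, taken together, are orthonormal. Start with $Q_1:=b/|b|$. Let $m_j$ be the number of columns of $Q_j$, let $U_j$ be the span of the columns of $Q_1,\dots,Q_j$, and let $G_j:=WQ_j$.

In a first phase, which lasts while $2^{j-1}\le d/200$, set $Z_j:=[G_j,\Delta G_j]$. Afterwards, let $Z_j$ consist of the first $\min(m_j,d-\dim U_j)$ columns of $G_j$. In both phases, let $Y_j$ be the orthogonal projection of $Z_j$ onto $U_j^\perp$, and set $Q_{j+1}:=Y_j(Y_j^\top Y_j)^{-1/2}$.

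If every $Y_j$ has full column rank, then $m_j$ doubles during the first phase, and the second phase has at most $200$ steps. So $U_J=\R^d$ for some $J\le C\log d$. The matrix $Q_j$ is determined by $G_1,\dots,G_{j-1}$, and its columns are orthogonal to $U_{j-1}$. Therefore, given $G_1,\dots,G_{j-1}$, the entries of $G_j$ are independent with law $\mathcal N(0,g^2/d)$.

\emph{Step 2: w.h.p., all singular values of all $Y_j$ are at least $d^{-2}$.} In the second phase, this follows from (F4). Consider a step of the first phase, where $\dim U_j\le2m_j\le d/100$. Fix $p,q\in\R^{m_j}$ with $|p|^2+|q|^2=1$. The coordinates of $G_jp+\Delta G_jq$ are independent, with variances $g^2|p+\Delta_iq|^2/d$.

Suppose that $\Delta_i\le1/4$ and $\Delta_{i'}\ge1$. Then $|p+\Delta_iq|$ and $|p+\Delta_{i'}q|$ cannot both be at most $1/4$, since that would force $|q|\le2/3$ and $|p|\le5/12$. So at least $d/4$ of the variances are at least $g^2/(16d)$. After projection onto $U_j^\perp$, the covariance keeps at least $d/5$ eigenvalues of this size. Hence
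\[
\PP\big(|Y_j(p,q)|\le2/d\big)\le(C/d)^{d/5}.
\]
The unit sphere of $\R^{2m_j}$ has a $d^{-2}$-net with at most $(3d^2)^{d/100}$ points, and $\|Y_j\|\le d$ under~\eqref{eq:basic}. A union bound over the net and over $j$ proves the claim.

\emph{Step 3: counting coefficients.} We have
\[
G_{j+1}=\Big(WZ_j-\sum_{i\le j}G_iQ_i^\top Z_j\Big)(Y_j^\top Y_j)^{-1/2}.
\]
Each column of $WZ_j$ is obtained by applying $A+\Id$ or $W\Delta$ to a column of $G_j$. By induction and Step 2, each column of $G_j$ is a combination of words of length at most $j$, and the absolute values of its coefficients sum to at most $d^{Cj}$.

Finally, $[G_1,\dots,G_J]$ is $W$ times an orthogonal matrix, and w.h.p.\ the singular values of $W$ are at least $d^{-2}$ by (F4). For every unit $\lambda$, some column therefore has inner product at least $d^{-3}$ with $\lambda$ in absolute value. So some word of length at most $J$ satisfies $|\langle\lambda,w\rangle|\ge d^{-3-CJ}$.
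\end{proof}

\subsection{Proof of Lemma~\ref{lem:window}}\label{a:window}

\begin{proof}
Assume~\eqref{eq:basic} and the conclusion of Lemma~\ref{lem:words}. Write $\ad_XY=[X,Y]=DY\,X-DX\,Y$. If $X(0)=0$, then $[X,Y](0)=-DX(0)Y(0)$. The fields $N$ and $H:=[b,[b,N]]=W(b^2\sigma''(x))$ vanish at $0$, and
\[
DN(0)=A,\qquad DH(0)=-2(g^2/d)\,W\Delta.
\]
So a word of length $k$ equals $\ad_{Y_1}\cdots\ad_{Y_k}b\,(0)$, with $Y_j\in\{N,H\}$, times a factor of modulus at most $(Cd)^k$.

Let $X_0:=N$ and $X_1:=N+b/2$. Expand $\ad_H=[\ad_b,[\ad_b,\ad_N]]$ and $\ad_b=2(\ad_{X_1}-\ad_{X_0})$. We obtain $m\le m_0:=\lceil C\log d\rceil$ and $i_1,\dots,i_m\in\{0,1\}$ such that
\[
\gamma:=\big|\langle\lambda,\ad_{X_{i_1}}\cdots\ad_{X_{i_m}}b\,(0)\rangle\big|\ge e^{-C\log^2d}\ge\tau^{C\log d}.
\]
Let $u$ take the values $i_1/2,\dots,i_m/2$ during successive times $t_1,\dots,t_m$, and the value $0$ afterwards. Set
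\[
\Psi(t_1,\dots,t_m):=\langle\lambda,R_u(0,t_1+\dots+t_m)b\rangle
=\big\langle\lambda,\big((e^{t_1X_{i_1}})^*\cdots(e^{t_mX_{i_m}})^*b\big)(0)\big\rangle,
\]
where the star denotes pullback by a flow. Then $|\partial_1\cdots\partial_m\Psi(0)|=\gamma$. On the unit ball of $\mathbb C^d$, the fields $X_i$ are holomorphic and satisfy $|X_i|,\|DX_i\|\le C$. Hence $\Psi$ is holomorphic and bounded by $C$ on $\{\sum_j|t_j|\le c\}$.

Let $\Psi_m$ be the homogeneous part of degree $m$ of $\Psi$. By polarization,
\[
\partial_1\cdots\partial_m\Psi(0)=\sum_{\theta\in\{0,1\}^m}(-1)^{m-\sum_j\theta_j}\Psi_m(\theta).
\]
So, for some $\theta\in\{0,1\}^m$, the $m$th Taylor coefficient of $\varphi(z):=\Psi(z\theta)$ has modulus at least $2^{-m}\gamma$. The function $\varphi$ is bounded by $C$ on $\{|z|\le c/m_0\}$.

Put $\tau':=\tau/(2m_0)$, and let $p$ be the Taylor polynomial of $\varphi$ of degree $k$, where $m_0\le k\le\log^2d$. Cauchy's estimates give $|\varphi-p|\le(C\tau)^k$ on $[0,\tau']$. Markov's inequality for polynomials gives $|p^{(m)}(0)|\le(2k^2/\tau')^m\max_{[0,\tau']}|p|$. Since $\tau\le1/d$,
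\[
\max_{[0,\tau']}|\varphi|\ge\gamma\Big(\frac{\tau'}{4k^2}\Big)^m-(C\tau)^k\ge\tau^{C_1\log d}-\tau^{k/2},
\]
where $C_1$ does not depend on $k$ and may be taken so that $C_1\log d\ge m_0$. Choose $k=\lceil3C_1\log d\rceil$. We obtain a control and a time $t_*\le\tau/2$ with $|\langle\lambda,R_u(0,t_*)b\rangle|\ge\frac12\tau^{C_1\log d}$. The function $t\mapsto\langle\lambda,R_u(0,t)b\rangle$ is $C$-Lipschitz on $[0,\tau]$. The integral of its square is therefore at least $c\,\tau^{3C_1\log d}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ref}}\label{a:ref}

\begin{proof}
Assume~\eqref{eq:basic} and the conclusion of Lemma~\ref{lem:window}. Set
\[
j:=\lceil30C_0\log d\rceil,\qquad\tau:=4^{-j},\qquad\mu:=\tau^{C_0\log d}.
\]
Then $e^{-C\log^2d}\le\mu\le\tau\le1/d$ and $2^j\ge d^2$.

\emph{Step 1: returning near the origin.} Let $u$ be a control on $[0,h]$ with $\Lambda h\le1$, and let $p:=\Phi_u(0)$. Since $N$ is odd, $\Phi_{-u}(x)=-\Phi_u(-x)$. So the control $u$ followed by $-u$ sends the origin to
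\[
-\Phi_u(-p)=\int_0^1\big(D\Phi_u(-sp)-\Id\big)p\,ds.
\]
This point has norm at most $(e^{\Lambda h}-1)|p|\le2\Lambda h|p|$. Apply this doubling $j$ times to a control from Lemma~\ref{lem:window}. The result, which we call a \emph{block}, has length $2^{-j}=\sqrt\tau$ and begins with the original control. It sends the origin to a point of norm at most $(2\Lambda\sqrt\tau)^j\le\tau^{j/3}\le\mu^{10}$.

\emph{Step 2: choosing the blocks.} The reference $u^\flat$ consists of $2^j$ blocks, starting at the times $t_l:=l2^{-j}$. Whichever blocks are used, Gronwall's lemma gives $|x_{u^\flat}(t_l)|\le e^\Lambda2^j\mu^{10}\le\mu^8$ for $0\le l\le2^j$. Write $R:=R_{u^\flat}$ and
\[
\Gamma_l:=\int_0^{t_l}R(0,t)\,b\,b^\top R(0,t)^\top dt.
\]
Suppose that $u^\flat$ has been chosen on $[0,t_l]$. Let $\lambda$ be a unit eigenvector for the smallest eigenvalue of $\Gamma_l$. Build the next block from Lemma~\ref{lem:window}, applied in the direction of $R(0,t_l)^\top\lambda$. This vector has norm at least $e^{-\Lambda}$. Starting the block at $x_{u^\flat}(t_l)$ instead of $0$ changes its transition matrices by at most $C\mu^8$. Therefore
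\[
\lambda^\top(\Gamma_{l+1}-\Gamma_l)\lambda\ge\mu_1:=e^{-2\Lambda}\mu/2.
\]
If $\lambda_{\min}(\Gamma_l)\le\mu_1$, it follows that
\[
\frac{\det(\Gamma_{l+1}+\mu_1\Id)}{\det(\Gamma_l+\mu_1\Id)}\ge1+\tr\big((\Gamma_l+\mu_1\Id)^{-1}(\Gamma_{l+1}-\Gamma_l)\big)\ge\frac32.
\]
These determinants are nondecreasing in $l$ and lie between $\mu_1^d$ and $C^d$. So the case $\lambda_{\min}(\Gamma_l)\le\mu_1$ occurs for at most $Cd\log^2d<2^j$ indices. Hence $\lambda_{\min}(\Gamma_{2^j})\ge\mu_1$. The smallest eigenvalue of $M(u^\flat)=R(1,0)\Gamma_{2^j}R(1,0)^\top$ is then at least $c\mu$.

\emph{Step 3: steering.} Let $|x^0|,|x^1|\le\mu^4$ and $|\zeta|\le\mu^3$. Then $\|u_\zeta-u^\flat\|_\infty\le C|\zeta|/\mu\le C\mu^2$, so $u_\zeta$ is admissible. Along the trajectory of $u_\zeta$ from $x^0$, the transition matrices differ from $R$ by at most $C\mu^2$. By~\eqref{eq:control}, this gives $\|D\mathcal E(\zeta)-\Id\|\le C\mu$. Also $|\mathcal E(0)|\le\mu^8+e^\Lambda|x^0|\le C\mu^4$. Thus $\zeta\mapsto\zeta+x^1-\mathcal E(\zeta)$ is a contraction of the ball $\{|\zeta|\le\mu^3\}$ into itself, and its fixed point satisfies $\mathcal E(\zeta)=x^1$.
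\end{proof}

\subsection{Proof of Lemma~\ref{lem:cubic}}\label{a:cubic}

\begin{proof}
We choose $v_0$ at random and use the independent block $W_{12}$ to obtain~\eqref{eq:focus}. Until $\varepsilon$ is fixed at the end of Step 3, constants do not depend on $\varepsilon$ or $\beta$.

Let $A_{11}:=A|_E$ and $A_{22}:=(W_{22}-\Id)|_{E^\perp}$, so that $e^{tA_{22}}=\Pi^\perp e^{tA}|_{E^\perp}$. Let $\Omega_0\in\cF$ be the event on which
\begin{gather*}
n\ge\beta d/2,\qquad\|A_{11}-\omega\Id\|\le\varepsilon,\qquad\|W_{22}\|\le3g,\qquad\|e^{tA_{22}}\|\le C_\nu e^{\nu t}\ \text{ for }t\ge0,\\
\|P_I(\Pi-\beta\Id)P_J\|\le\beta/10\ \text{ for }|I|,|J|\le\eta_0d.
\end{gather*}
By Lemmas~\ref{lem:rot}--\ref{lem:edge}, $\Omega_0$ holds w.h.p.\ for some $\eta_0=\eta_0(\beta)>0$. We work on $\Omega_0$. Since $\varepsilon\le\omega/12$, we have for $s\le0$
\begin{equation}\label{eq:scalar}
\|e^{sA_{11}}-e^{\omega s}\Id\|\le C\varepsilon e^{as},\qquad\|e^{-sA_{11}}-e^{-\omega s}\Id\|\le C\varepsilon e^{-\nu s}.
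\end{equation}

\emph{Step 1: a random vector in $E$.} Let $\zeta$ be a standard Gaussian vector in $\R^d$, independent of $W$, and set $v_0:=\beta^{-1/2}\Pi\zeta$. We write $\E_\zeta$ and $\PP_\zeta$ for integration over $\zeta$ alone. The coordinates of $v_0$ have variances in $[0.9,1.1]$ and covariances in $[-0.1,0.1]$. For any operator $L$ on $E$,
\begin{equation}\label{eq:var}
\E_\zeta(Lv_0)_i^2=\beta^{-1}|L^\top\Pi e_i|^2\le1.1\,\|L\|^2.
\end{equation}
We have $e^{-at}\xi_{v_0}(t)=\int_{-\infty}^t(A_{11}-a)e^{s(A_{11}-a)}v_0\,ds$, and the operator under the integral has norm at most $Ce^{\omega s/4}$. Minkowski's inequality and~\eqref{eq:var} give $\E_\zeta\|v_0\|_*\le C$. Since $\beta<1$, there is therefore a constant $K_0$ such that
\[
\cK:=\{v\in E:\|v\|_*\le K_0\}\qquad\text{satisfies}\qquad\gamma_E(\cK)\ge1/2,
\]
where $\gamma_E$ is the standard Gaussian measure on $E$. The set $\cK$ is symmetric, convex, and determined by $\cF$.

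\emph{Step 2: dependence on $W_{12}$.} For $v\in E$, let $f_v:=\xi_{v_0}^2\xi_v$. The function $z=\cD f_v$ solves $\dot z=-z+W(z+f_v)$ and is $O(e^{2\omega t})$ as $t\to-\infty$. Since $E$ is invariant, its components are
\begin{align*}
\Pi^\perp z(t)&=\int_{-\infty}^te^{(t-s)A_{22}}W_{22}f_v(s)\,ds,\\
\Pi z(0)&=\int_{-\infty}^0e^{-sA_{11}}\big(W_{11}f_v(s)+W_{12}h_v(s)\big)\,ds,\qquad h_v:=\Pi^\perp(z+f_v).
\end{align*}
On $\Omega_0$ these integrals converge for every value of $W_{12}$, and $h_v$ does not involve $W_{12}$.

Let $\psi$ be a unit vector with at most $\eta_0d$ nonzero entries, so that $|\Pi\psi|^2\ge\beta/2$. Define $\ell_\psi\in E$ by $\langle\ell_\psi,v\rangle=\langle\psi,z(0)\rangle=\langle\psi,F(v_0,v_0,v)\rangle$. By Lemma~\ref{lem:edge}, given $\cF$ and $\zeta$, the vector $\ell_\psi$ is Gaussian, and its covariance $\Sigma_\psi$ satisfies
\begin{equation}\label{eq:cov}
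\langle\Sigma_\psi v,v\rangle=\frac{g^2}d\Big\|\int_{-\infty}^0\big(e^{-sA_{11}^\top}\Pi\psi\big)h_v(s)^\top ds\Big\|_\HS^2\ge\frac{g^2\beta}{2d}\,|H_\psi v|^2.
\end{equation}
Here $\hat\psi:=\Pi\psi/|\Pi\psi|$ and $H_\psi v:=\int_{-\infty}^0\langle\hat\psi,e^{-sA_{11}}\hat\psi\rangle\,h_v(s)\,ds$. The inequality is $\|X\|_\HS\ge|X^\top\hat\psi|$.

\emph{Step 3: $H_\psi$ has many singular values of order one.} Let $V:=\diag(v_0^2)$ and $Z:=\Pi^\perp V|_E$. Replacing $A_{11}$ by $\omega\Id$ turns $f_v(s)$ into $f^0_v(s):=e^{3\omega s}Vv$, and it turns $H_\psi$ into
\[
H_0:=\frac{3\omega+1}{2\omega}\,(3\omega-A_{22})^{-1}Z.
\]
In particular, $|H_0v|\ge c|Zv|$. We have
\[
\tr(Z^\top Z)=\tfrac12\|V\Pi-\Pi V\|_\HS^2=\tfrac12\sum_{i\ne j}\Pi_{ij}^2(v_{0,i}^2-v_{0,j}^2)^2,
\]
and
\[
\tr\big((Z^\top Z)^2\big)\le\tr(\Pi V^4\Pi)=\sum_i\Pi_{ii}v_{0,i}^8.
\]
For $i\neq j$, Wick's formula gives $\E_\zeta(v_{0,i}^2-v_{0,j}^2)^2\ge\E_\zeta(v_{0,i}-v_{0,j})^2\,\E_\zeta(v_{0,i}+v_{0,j})^2\ge2$. Moreover, $\sum_{i\ne j}\Pi_{ij}^2=n-\sum_i\Pi_{ii}^2\ge n/2$. Hence the first trace has mean at least $n/2$, and the second has mean at most $Cn$. Apply the Paley--Zygmund inequality to a uniformly chosen eigenvalue of $Z^\top Z$. It yields $c_1>0$ such that, with $\PP_\zeta$-probability at least $c_1$, the operator $H_0$ has at least $c_1n$ singular values larger than $c_1$.

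We now compare $H_\psi$ with $H_0$. Let $\chi(s)$ be the Hilbert--Schmidt norm of $v\mapsto f_v(s)-f_v^0(s)$ on $E$. For $p\in\R^d$ and an operator $L$ on $E$, we have $\|\diag(p)L\|_\HS^2\le\|L\|^2\sum_i\Pi_{ii}p_i^2$. Together with~\eqref{eq:scalar} and~\eqref{eq:var}, this gives
\[
\E_\zeta\chi(s)\le C\varepsilon\sqrt n\,e^{3as},\qquad\E_\zeta\|V\Pi\|_\HS\le C\sqrt n.
\]
By~\eqref{eq:scalar}, the formula for $h_v$, and Fubini's theorem,
\[
\sup_\psi\|H_\psi-H_0\|_\HS\le C\varepsilon\|V\Pi\|_\HS+C\int_{-\infty}^0(1+|s|)e^{-\nu s}\chi(s)\,ds.
\]
Since $3a>\nu$, the right-hand side has mean at most $C\varepsilon\sqrt n$. We fix $\varepsilon$ so small that it is at most $(c_1^3n/8)^{1/2}$, except with $\PP_\zeta$-probability $c_1/4$. In that case, $H_\psi-H_0$ has at most $c_1n/2$ singular values larger than $c_1/2$.

By Weyl's inequality and~\eqref{eq:cov}, we obtain $c_2>0$ and an event $\Omega_1$, determined by $\cF$ and $\zeta$, such that $\PP_\zeta(\Omega_1)\ge3c_1/4$ and, on $\Omega_1$, every $\Sigma_\psi^{1/2}$ has at least $c_2d$ eigenvalues larger than $c_2/\sqrt d$.

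\emph{Step 4: the bounds~\eqref{eq:v0}.} Fix $W$ in $\Omega_0$ with $\|W\|\le3g$ and $\|e^{tA}\|\le C_\nu e^{\nu t}$. Each $F_i(v_0,v_0,v_0)$ is an odd cubic polynomial in $\zeta$. Its gradient has norm at most
\[
3\beta^{-1/2}\int_{-\infty}^0e^{as}\,\big|(W^\top e^{-sA^\top}e_i)\,\xi_{v_0}(s)^2\big|\,ds.
\]
By~\eqref{eq:var}, the $L^2(\PP_\zeta)$ norm of this quantity is at most $C\int_{-\infty}^0e^{(3a-\nu)s}ds\le C$. The Gaussian Poincar\'e inequality and hypercontractivity give $\E_\zeta F_i(v_0,v_0,v_0)^4\le C$. By this bound and Step 1, there is a constant $K\ge K_0$ such that~\eqref{eq:v0} fails with $\PP_\zeta$-probability at most $c_1/4$.

\emph{Step 5: the bound~\eqref{eq:focus}.} Let $\mathsf p(\ell):=\max_{v\in\cK}\langle\ell,v\rangle$ and $t_0:=c_2^2\sqrt d/2$. Condition on $\cF$ and $\zeta$ in $\Omega_0\cap\Omega_1$, fix $\psi$, and set $\cL:=\{z\in E:\mathsf p(\Sigma_\psi^{1/2}z)\le t_0\}$. By (F5),
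\[
\PP\big(\mathsf p(\ell_\psi)\le t_0\mid\cF,\zeta\big)\le\gamma_E(\cL)\le2\gamma_E(\cL\cap\cK).
\]
Every $z\in\cL\cap\cK$ satisfies $\langle\Sigma_\psi^{1/2}z,z\rangle\le t_0$. By Step 3, the projection of $z$ onto a fixed subspace of dimension at least $c_2d$ then has squared norm at most $c_2d/2$. The lower tail of the $\chi^2$ law gives $\gamma_E(\cL\cap\cK)\le e^{-c_2d/16}$.

When~\eqref{eq:F} and~\eqref{eq:v0} hold, the map $\psi\mapsto\mathsf p(\ell_\psi)$ is $C_2\sqrt d$-Lipschitz for a constant $C_2$. Take nets of mesh $c_2^2/(4C_2)$ in the unit spheres of all $\R^I$ with $|I|=\lfloor c_*d\rfloor$. For $c_*\le\min(\eta_0,c_2^2/4)$ small enough, they contain at most $e^{c_2d/32}$ points in total. Let $\Omega_2$ be the event that $\Omega_0\cap\Omega_1$ holds and that $\mathsf p(\ell_\psi)\le t_0$ at some point of these nets. Then $\PP(\Omega_2)\le2e^{-c_2d/32}$. By Markov's inequality, w.h.p.\ $W$ is such that $\PP_\zeta(\Omega_2)\le c_1/4$.

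Consequently, w.h.p.\ in $W$, the set of $\zeta$ for which $\Omega_1$ and~\eqref{eq:v0} hold and $\Omega_2$ fails has probability at least $c_1/4$. For any such $\zeta$, we have $\mathsf p(\ell_\psi)\ge c_2^2\sqrt d/4$ for all unit $\psi$ with at most $c_*d$ nonzero entries. This implies~\eqref{eq:focus}.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:free}}\label{a:free}

\begin{proof}
Let $v_0$, $c_*$ and $K$ be given by Lemma~\ref{lem:cubic}. We will choose small constants $\theta,\kappa,\delta,\alpha\in(0,1)$, in this order. The constants $C$ and $C_1$ below do not depend on them. Let $\eta$ and $|\cdot|_\sharp$ be given by Lemma~\ref{lem:sharp} for $\nu=3\omega/2$ and $\kappa$. For a continuous $w:(-\infty,0]\to\R^d$, set
\[
\|w\|_\sharp:=\sup_{t\le0}e^{-2\omega t}|w(t)|_\sharp.
\]

\emph{Step 1: constructing trajectories.} Let $v\in E$ with $\|v\|_*\le2K\delta$. For real $s$, we have $|\rho(s)|\le|s|^3/3$ and $|\rho(s)-s^3/3|\le C|s|^5$. Hence
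\[
\|\cD\rho(\xi_v)\|_\sharp\le C_1\delta^3\sqrt d,\qquad\|\cD[\rho(\xi_v)-\xi_v^3/3]\|_\sharp\le C\delta^5\sqrt d.
\]
If $\|w\|_\sharp\le2C_1\delta^3\sqrt d$ and $\delta$ is small in terms of $\kappa$ and $\eta$, then
\begin{equation}\label{eq:size}
|\xi_v(t)+w(t)|\le\big(2K\delta+2C_1\delta^3/\kappa\big)\sqrt d\,e^{at}\le\kappa\sqrt{\eta d/2}\;e^{at}.
\end{equation}
By~\eqref{eq:sharp} and $\nu<2\omega$, the map $w\mapsto-\cD\rho(\xi_v+w)$ is $C\kappa$-Lipschitz on this ball of functions. For $C\kappa\le1/2$, it is a contraction of the ball into itself. Call its fixed point $w_v$. The map depends continuously on $v$, because $|\rho(s)-\rho(s')|\le\max(s^2,s'^2)|s-s'|$ and $3a=2\omega$. So $w_v$ is continuous in $v$.

The function $x_v:=\xi_v+w_v$ solves $\dot x=Ax-W\rho(x)=N(x)$, and $|x_v(t)|\le\sqrt d\,e^{at}$ by~\eqref{eq:size}. The Lipschitz bound also gives $\|w_v+\cD\rho(\xi_v)\|_\sharp\le C\kappa\delta^3\sqrt d$. Thus, for $|S|\le\eta d$,
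\begin{equation}\label{eq:expansion}
\big|P_S\big(x_v(0)-v+\tfrac13F(v,v,v)\big)\big|\le C(\kappa+\delta^2)\,\delta^3\sqrt d.
\end{equation}

\emph{Step 2: reaching the target.} Let $\alpha\le\min(\eta,c_*)$ and $1\le|S|\le\alpha d$. By~\eqref{eq:focus}, convexity and a partition of unity, there is a continuous map $q$ from the unit sphere of $\R^S$ to $\{v\in E:\|v\|_*\le K\}$ such that
\[
\langle\psi,F(v_0,v_0,q(\psi))\rangle\ge c_*\sqrt d/2.
\]
Extend it to the unit ball by $q(s\psi):=s\,q(\psi)$ for $s\in[0,1]$, and set $v(\psi):=-\delta\,(v_0+\theta q(\psi))$. H\"older's inequality and~\eqref{eq:v0} give
\[
|P_Sv(\psi)|\le2K\delta\alpha^{2/5}\sqrt d,\qquad|P_SF(v_0,v_0,v_0)|\le K\alpha^{1/4}\sqrt d.
\]
Expand $F(v,v,v)$ in powers of $\theta$, and use~\eqref{eq:F} and~\eqref{eq:expansion}. For every unit $\psi\in\R^S$, we obtain
\[
\frac{\langle\psi,x_{v(\psi)}(0)\rangle}{\sqrt d}\ge\delta^3\Big(\frac{c_*\theta}2-C\theta^2-C\kappa-C\delta^2-K\alpha^{1/4}\Big)-2K\delta\alpha^{2/5}.
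\]
Choose $\theta$, $\kappa$, $\delta$ and $\alpha$ successively so that the right-hand side exceeds $r:=c_*\theta\delta^3/4$. These choices depend only on $g$. If $|y|\le r\sqrt d$, the continuous vector field $\psi\mapsto P_Sx_{v(\psi)}(0)-y$ points strictly outward on the unit sphere of $\R^S$. By Brouwer's theorem, it vanishes at some point of the unit ball.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{a:cover}

\begin{proof}
We may assume $c_0\le1$. Split $[0,T]$ into $p:=\lceil Td^{3/4}\rceil$ windows of equal length $h\le d^{-3/4}$, and let $m:=\lfloor\frac18\log_2d\rfloor$. Put $Y_0:=N$, $Y_1:=b$, $u_0:=1$ and $u_1:=u$.

The function $\tanh$ is bounded on the strip $\{|\operatorname{Im}z|\le1\}$. So, on the complex unit ball around any point of $\cB$, the fields $Y_i$ are holomorphic and bounded by $C\sqrt d$. For $I=(i_1,\dots,i_k)\in\{0,1\}^k$, let $Y_I$ be the result of applying the differential operator $Y_{i_1}\cdots Y_{i_k}$ to the identity map. Cauchy's estimates on $k$ nested balls give $|Y_I|\le(Ck\sqrt d)^k$ on $\cB$.

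On a window, written as $[0,h]$, iterating the fundamental theorem of calculus gives the truncated Chen--Fliess expansion
\[
x(h)=x(0)+\sum_{k=1}^{m-1}\ \sum_{I\in\{0,1\}^k}s_I(u)\,Y_I(x(0))+\mathrm{Rem},\qquad
s_I(u):=\int_{0<t_1<\dots<t_k<h}\prod_{l=1}^ku_{i_l}(t_l)\,dt.
\]
If $x(0)\in\cB$, the trajectory stays in $\cB$, and therefore
\[
|\mathrm{Rem}|\le2^m(Cm\sqrt d)^m\frac{h^m}{m!}\le(Cd^{-1/4})^m\le e^{-c_3\log^2d}
\]
for some $c_3\in(0,1)$.

Each window contributes fewer than $2^m\le d^{1/8}$ numbers $s_I(u)\in[-1,1]$. Put two controls in the same class if, on every window, these numbers fall into the same cells of a grid of mesh $e^{-\log^3d}$. The number of classes is at most
\[
\big(3e^{\log^3d}\big)^{pd^{1/8}}\le\exp(d^{9/10}).
\]
The coefficients $Y_I$ are bounded by $e^{C\log^2d}$ on $\cB$. So, for two controls in the same class, the maps over one window differ by at most $3e^{-c_3\log^2d}$ on $\cB$. These maps preserve $\cB$ and are $e^{\Lambda h}$-Lipschitz. Summing over the windows gives
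\[
|\Phi_u(x)-\Phi_{u'}(x)|\le3p\,e^{\Lambda T-c_3\log^2d}\qquad\text{for }x\in\cB.
\]
With $c_0:=c_3/(4\Lambda)$, the right-hand side is at most $e^{-\Lambda T}$.
\end{proof}

\end{document}
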